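# ON THE SQUARE SUMMABILITY OF MULTIPLIERS FOR REGULAR PHASE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth optimal control problem with regular mixed constraints and with first-order phase constraints that are regular in the sense of Gamkrelidze and active one at a time. Let a strongly locally optimal process be normal, or remain optimal after convexification. We prove that it has a system of multipliers whose measure has a square summable density between the ends of the time interval. No Legendre condition is imposed, and the control and the contact set may have any structure. The class $L^2$ cannot be narrowed. The assertion fails when two linearly independent phase constraints are active together.

---

Krivenkov [1, Theorem 2] asserted that an optimal process has an absolutely continuous adjoint function and bounded multipliers, even in the presence of phase constraints. In general the multiplier of a phase constraint is a measure and the adjoint function jumps (see [2–4], and [5] for nonregular mixed constraints). This leaves the question of how much of the assertion holds under the classical regularity condition of [2, Ch. VI].

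Bounded multipliers are obtained by adding strong convexity or a strengthened Legendre condition (see [6–9]). Hölder estimates under monotonicity hypotheses on the Hamiltonian are given in [10]. Without a Legendre condition, the closest published result known to us is that of Arutyunov and Karamzin [11]: under regularity, the distribution function of the measure is Hölder continuous with exponent $1/2$. This does not exclude a singular component and gives no bound on the density in any $L^p$, $p>1$.

Theorem 2 below replaces the Hölder class by $W^{1,2}$. Its hypotheses are smooth data, regular constraints, at most one active phase constraint at a time, and normality or optimality in the convexified problem. Theorem 3 shows that, for infinitely differentiable data, no smaller Orlicz class can replace $L^2$ and two simultaneously active constraints cannot be allowed. Unlike [11], we treat optimal processes rather than all extremals, and we construct one system of multipliers rather than describe all of them. Absolute continuity at times when several constraints are active is not decided here.

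The estimate comes from the second variation. We approximate the problem by smooth ones, in which the time derivative of the solution is a Jacobi field. The underlying principle, that the length of a monotone curve of Lagrangian planes is controlled by its Maslov index, is known from the theory of Jacobi curves (see [12]). We also use Gamkrelidze's form of the adjoint system [2], Valentine's slack variables, and the penalty method of Clarke (see [4]). Lemma 4 is a version of the link between relaxation gaps and abnormality due to Warga and to Palladino and Vinter [13].

## I. Problem A

Let $Z$ be a closed subset of $[t',t'']$. Write $y=(z,a)\in\mathbb R^d\times\mathbb R$, and let $\pi=(\kappa,\rho)$ be a row of the same dimension. Let $m(t,z,\pi)$ be a quadratic form in $(z,\pi)$, continuous in $t$ and positive definite in $\pi$. Put

$$\ell(t,z,v)=\max_\pi\,[\pi v-m(t,z,\pi)],\qquad Q_t(y)=\int_t^{t''}\ell(s,z,\dot y)\,ds .$$

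A **variation** is a Lipschitz function $y$ with $a=0$ on $Z$. Problem A is to minimize $Q_t$ over variations with prescribed ends.

**Assumptions.** The constants $c,C>0$ are fixed, and $t''-t'\le C$.

A₁. $Q_{t'}(y)\ge0$ for every variation vanishing at $t'$ and $t''$.

A₂. For some continuous $A(t)$, $b(t)$ with norms at most $C$,
$$m\ge \kappa Az+c(\rho+\kappa b)^2-C|z|^2 .$$

A₃. A variation $y^*=(z^*,a^*)$, a Lipschitz function $\kappa^*$ and a bounded measurable function $\rho^*$, zero almost everywhere off $Z$, satisfy $\dot y^*=m_\pi$, $\dot\kappa^*=-m_z$ almost everywhere. Moreover, $|z^*|,|\kappa^*|\le C$.

For any variation, $\dot a=0$ almost everywhere on $Z$, so $\rho^*\dot a=0$ almost everywhere. Along $y^*$ we have $\ell_v=\pi^*$ and $\ell_z=\dot\kappa^*$. Hence
$$Q_t(y^*+y)=Q_t(y^*)+\kappa^*z\big|_t^{t''}+Q_t(y).\tag{1}$$
Put $\gamma=\kappa^*(t'')z^*(t'')$. For $t'<t<t''$ and $\tau\in\mathbb R$ define, with the infimum taken over variations on $[t,t'']$,
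$$R(t;z,\tau)=\inf\{Q_t(y):\ y(t)=(z,0),\ y(t'')=\tau y^*(t'')\}-\gamma\tau^2/2 .$$

**Lemma 1.** *The function $R(t;\cdot)$ is a finite quadratic form. For $t\in Z$, its value at $(z^*(t),1)$ is $Q_t(y^*)-\gamma/2$, and its gradient there is $(-\kappa^*(t),0)$. For almost all $t\in Z$ at which its coefficients are differentiable,*
$$R_t(t;z^*(t),1)=m(t,z^*(t),\pi^*(t)).\tag{2}$$

**Proof.** Competitors exist: take $z$ affine and $a(s)=\tau a^*(s)(s-t)/(t''-t)$. Extend every competitor to $[t',t]$ by one fixed variation starting at $\tau y^*(t')$. By A₁ and (1), the extension has $Q_{t'}\ge Q_{t'}(\tau y^*)$. Thus $R$ is finite. A finite infimum of a quadratic form over the fibres of a linear map is a quadratic form.

For $t\in Z$ we have $a^*(t)=0$, and (1) gives
$$R(t;z^*(t)+z,1+\tau)=Q_t(y^*)-\gamma/2-\kappa^*(t)z+R(t;z,\tau).$$
This yields the value and the gradient. Differentiating the value along $Z$ gives, almost everywhere on $Z$,
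$$R_t-\kappa^*\dot z^*=-\ell=m-\kappa^*\dot z^*.\qquad∎$$

**Lemma 2.** *Let $P(t)$ be a nondecreasing symmetric matrix function of order $d+1$, and let $\zeta(t)$ be measurable with $|\zeta|^2+|P\zeta|^2\le C'$ on $Z$. Then $\int_Z\zeta^T\dot P\zeta\,dt\le 4(d+1)C'$.*

**Proof.** The function $\vartheta=\operatorname{tr}\arctan P$ is nondecreasing, and its total increase is less than $4(d+1)$. Put $S=(I+P^2)^{1/2}$. Almost everywhere, $\dot\vartheta$ is the trace of the nonnegative matrix $S^{-1}\dot PS^{-1}$. Therefore $\zeta^T\dot P\zeta\le\dot\vartheta\,|S\zeta|^2\le C'\dot\vartheta$ on $Z$. ∎

**Theorem 1.** *Under* A₁–A₃, *the integral $\int_{t'}^{t''}(\rho^*)^2dt$ is bounded by a number depending only on $c,C,d$.*

**Proof.** Let $\dot E=AE$, $E(t')=I$. By A₂, $\ell(t,z,(Az,0))\le C|z|^2$. An initial piece $(E(s)e,0)$ can be attached to any competitor. Consequently the quadratic form
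$$P(t)(e,\tau)=R(t;E(t)e,\tau)+C\int_{t'}^t|E(s)e|^2ds$$
is nondecreasing in $t$, and so is differentiable almost everywhere.

Take $\zeta=(E^{-1}z^*,1)$. By Lemma 1, $\zeta$ and $P\zeta$ are bounded on $Z$ in terms of $C$. By (2) and A₂, almost everywhere on $Z$,
$$\zeta^T\dot P\zeta=m-\kappa^*Az^*+C|z^*|^2\ge c(\rho^*+\kappa^*b)^2 .$$
Apply Lemma 2, recalling that $\kappa^*b$ is bounded and $\rho^*=0$ off $Z$. ∎

The bound involves neither the upper size of $m$ nor the structure of $Z$.

## II. Problem B

On $[t_1,t_2]$, among absolutely continuous $x$ and bounded measurable $u$, find
$$\max\{G(\xi,\eta):\ \dot x=f,\ \ g=0,\ \ h\ge0,\ \ l\ge0,\ \ K(\xi,\eta)\in\mathcal K\}.$$
Here $\xi=x(t_1)$ and $\eta=x(t_2)$. The vector functions $f,g,h$ depend on $(x,u,t,\xi,\eta)$, and the phase constraints $l$ depend on $(x,t,\xi,\eta)$. The cone $\mathcal K$ requires some rows of $K$ to vanish and the others to be nonnegative. This is Problem B of [1] with the rows free of $u$ written separately.

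Let $U=\{u:g=0,\ h\ge0\}$. The **convexified problem** has $\dot x\in\operatorname{co}\{f:u\in U\}$. Optimality means local optimality with respect to the uniform norm of $x$. Fix an admissible process $(x^0,u^0)$, and let $U(t)$ be the set $U$ along it.

Put $\mathcal H=\psi f+\omega g+\varepsilon h$. A **system of multipliers** consists of a number $\alpha\ge0$, a row $\beta$ in the dual cone of $\mathcal K$, a function $\psi$ of bounded variation, bounded measurable $\omega$ and $\varepsilon\ge0$, and a vector measure $\mu\ge0$. It is required that $(\alpha,\beta,\psi,\mu)\ne0$ and that, along the process,
$$d\psi+\mathcal H_x\,dt+d\mu\,l_x=0,\qquad \mathcal H_u=0;\tag{3}$$
$$\alpha G_\xi+\beta K_\xi+\psi(t_1-0)+\int_{[t_1,t_2]}(\mathcal H_\xi\,dt+d\mu\,l_\xi)=0;\tag{4}$$
$$\alpha G_\eta+\beta K_\eta-\psi(t_2+0)+\int_{[t_1,t_2]}(\mathcal H_\eta\,dt+d\mu\,l_\eta)=0;\tag{5}$$
$$\varepsilon h=0,\qquad d\mu\,l=0,\qquad\beta K=0;\tag{6}$$
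$$\psi f\big|_{u=u^0(t)}=\max_{u\in U(t)}\psi f\quad\text{almost everywhere}.\tag{7}$$

**Assumptions.**

B₁. $G$ and $K$ are continuously differentiable. The first derivatives of $f,g,h$ and the second derivatives of $l$ are locally Lipschitz in all arguments.

B₂. The sets $U$ are uniformly bounded near $\{(x^0(t),t,\xi^0,\eta^0)\}$. For every $t$ and every $u\in U(t)$, the $u$-gradients of $g$ and of the active rows of $h$ are linearly independent.

B₃. The process is optimal, and at least one of the following holds:

- (a) $x^0$ is optimal in the convexified problem;
- (b) the process is normal, that is, it has no system of multipliers with $\alpha=0$.

Put $\Gamma_j=\partial l_j/\partial t+(\partial l_j/\partial x)f$. Call a time $t$ **regular** if at most one $l_j$ vanishes at that time and this $l_j$, if there is one, satisfies Gamkrelidze's condition. The condition is that, at each $u\in U(t)$ with $\Gamma_j=0$, the gradient $\partial\Gamma_j/\partial u$ lies outside the span of the gradients in B₂.

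**Theorem 2.** *Under* B₁–B₃ *there is a system of multipliers with the following property. Every regular time has a neighborhood $O$ such that $\mu$ has a square summable density on $O\cap(t_1,t_2)$.*

*In particular, if all times are regular, then $\psi\in W^{1,2}(t_1,t_2)$, and $\mu$ is the sum of an $L^2$ density and possible atoms at $t_1,t_2$. In case* (b) *one may take $\alpha=1$.*

**Corollary.** *Let* B₁, B₂, B₃(b) *hold, let all times be regular, and let $l>0$ at $t_1$ and $t_2$. Then relations* (1)–(6) *of* [1] *hold, together with the maximum condition. The function $\psi$ belongs to $W^{1,2}$, the multipliers of the mixed constraints are bounded, and those of the phase constraints belong to $L^2$.*

## III. Proof of Theorem 2

**Reduction.** Replace each $h_i\ge0$ by an equality between $h_i$ and the square of a new control. Adjoin the following phase coordinates:

- a clock $x_0$, with $\dot x_0=1$ and end conditions $x_0(t_1)=t_1$, $x_0(t_2)=t_2$;
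- constant coordinates $\xi'$, $\eta'$, with linking conditions $x(t_1)-\xi'(t_1)=0$, $x(t_2)-\eta'(t_2)=0$;
- coordinates with derivatives $u$ and $|u|^2$, where $u$ now includes the slack controls.

We keep the old notation. The data become $f(x,u)$, $g(x,u)$, $l(x)$. By B₂, $g_u$ has full rank on the compact set
$$\mathcal G=\{(x,u):x\in T,\ u\in U(x)\},$$
where $T$ is a small closed neighborhood of the curve $X=x^0([t_1,t_2])$. The sets $U(x)$, $x\in T$, are nonempty. A trajectory in $T$ with the correct clock is uniformly close to $x^0$.

Introduce $y=(x,a)$ with $\dot y=F(x,u)=(f,l_xf)$. The phase constraints become $a\ge0$, together with $a(t_1)=l(\xi)$. Put
$$V(x)=\operatorname{co}F(x,U(x)),\qquad W(x)=[\tfrac12,2]\cdot V(x).$$
Both sets are convex. With $g_u^+=g_u^T(g_ug_u^T)^{-1}$, define on $\mathcal G$ the continuous matrices
$$N=-g_u^+g_x,\qquad \Pi=I-g_u^+g_u,\qquad A=F_x+F_uN,\qquad B=[\,F,\ F_u\Pi\,].$$
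The row of $B$ corresponding to $a_j$ is $B^j=(\Gamma_j,\Gamma_{j,u}\Pi)$. If $l_j$ is active at a regular time $t$, then $B^j\neq0$ on $\{x^0(t)\}\times U(x^0(t))$.

**Lemma 3.** *The map $V$ is Lipschitz on $T$. There is $C_0\ge1$ such that, for $(x',u')\in\mathcal G$, $x\in T$ and all $s$,*
$$\operatorname{dist}\big(F+A(x-x')+Bs,\ W(x)\big)\le C_0(|x-x'|^2+|s|^2),\tag{8}$$
*where $F,A,B$ are taken at $(x',u')$.*

**Proof.** Write $s=(s_0,\tilde s)$, and first let $|x-x'|+|s|$ be small. At $\tilde u=u'+N(x-x')+\Pi\tilde s$ we have $g(x,\tilde u)=O(|x-x'|^2+|s|^2)$. The implicit function theorem gives $u\in U(x)$ at a distance of the same order from $\tilde u$, uniformly on $\mathcal G$. Expanding $(1+s_0)F(x,u)$ proves (8). The case $s=0$ proves the Lipschitz property. For the remaining $x,s$ both assertions follow from boundedness. ∎

**The adjoint system.** It suffices to find $\alpha,\beta,\mu$, with the signs required above and $\beta K=0$, $d\mu\,l=0$, and a row $p=(q,\lambda)$ such that, along $(x^0,u^0)$,
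$$\begin{gathered}\lambda(t)=\mu((t,t_2]),\qquad \nu=\mu([t_1,t_2]),\qquad \dot q=-pA,\qquad pF=\max_{u\in U}pF,\\ q(t_1)=-(\alpha G_\xi+\beta K_\xi+\nu l_x),\qquad q(t_2)=\alpha G_\eta+\beta K_\eta,\qquad(\alpha,\beta^\circ,\nu)\ne0 .\end{gathered}\tag{9}$$
Here $\beta^\circ$ is $\beta$ without the two clock rows.

Indeed, the maximum condition gives $pF_u\Pi=0$. With $\omega=-pF_ug_u^+$ we obtain $pF_u+\omega g_u=0$ and $pA=pF_x+\omega g_x$. Then $\psi=q+\lambda l_x$ satisfies (3) and (7), with
$$\psi(t_1-0)=-(\alpha G_\xi+\beta K_\xi),\qquad \psi(t_2+0)=\alpha G_\eta+\beta K_\eta.$$

We now return to the original variables. The adjoint components for $\int u$ and $\int|u|^2$ vanish, and the clock component affects no other. The adjoint equations for $\xi',\eta'$ show that the linking multipliers are the integrals in (4), (5). Stationarity in the slack controls gives $\varepsilon h=0$. The Kuhn–Tucker conditions for (7), whose multipliers are unique by B₂, give $\varepsilon\ge0$. If the original $\alpha,\beta,\psi,\mu$ all vanished, so would $\omega,\varepsilon$ and the linking multipliers, contrary to (9).

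**Lemma 4.** *The trajectory $x^0$ is optimal in the convexified reduced problem.*

**Proof.** In case (a) this is immediate. In case (b), suppose that there are admissible convexified trajectories $x^k\to x^0$ with $G>G^0:=G(\xi^0,\eta^0)$. In this proof the clock is kept equal to $t$ and its adjoint component is omitted.

For $u'\in U(x^0(t))$ and $x$ near $x^0(t)$, let $\upsilon(t,x,u')$ be the point of $U(x)$ of the form $u'+g_u(x^0(t),u')^T\zeta$ with $\zeta$ small. By the implicit function theorem, $\upsilon$ and $\upsilon_x$ are continuous. At $x=x^0(t)$ they equal $u'$ and $N$. Every $u\in U(x)$ is obtained in this way: take for $u'$ a nearest point of $U(x^0(t))$. Thus the ordinary processes near $x^0$ are those of the system
$$\dot y=F(x,\upsilon(t,x,u')),\qquad u'\in U(x^0(t)).$$

Choose closed uniform balls around $x^k$, with radii tending to zero, on which $G>G^0$. On the ordinary processes in such a ball with $a\ge0$, consider
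$$\Psi=\operatorname{dist}\big((K,\ l(\xi)-a(t_1)),\ \mathcal K\times\{0\}\big).$$
Optimality of $x^0$ gives $\Psi>0$. By the relaxation theorem [4, Ch. 2], $x^k$ is a uniform limit of ordinary trajectories. After raising $a$ by small constants, we have $\Psi\to0$ along them. Ekeland's principle therefore gives a process $(y_k,u_k')$ in the interior of the ball that minimizes
$$\Psi+k^{-1}\big(|y(t_1)-y_k(t_1)|+\|u'-u'_k\|_{L^1}\big)\quad\text{subject to }a\ge0 .$$

Apply the maximum principle with phase constraints for a Lipschitz cost [4, Theorem 9.3.1]. The ends are free and $\lambda$ is monotone, so the cost multiplier is nonzero. We obtain (9) along this process, with $\alpha=0$, with $A$ replaced by $\partial_xF(x,\upsilon)$, and with errors $O(1/k)$ in the end and maximum conditions. Here $-(\beta,\nu)$ is, up to $O(1/k)$, the unit gradient of the distance function.

Uniform convergence of the coordinates $\int u$ and $\int|u|^2$ implies that the controls converge to $u^0$ in $L^2$. Pass to a subsequence on which $q$ converges uniformly and $\mu$ converges weakly. The limit satisfies (9) with $\alpha=0$, which contradicts (b). ∎

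Choose a smooth function $D\ge0$ whose zero set is $X$. Adjoin one more coordinate, with $\dot\chi=D(x)$, and replace $G$ by $G-\chi(t_2)+\chi(t_1)-\chi(t_1)^2$. Since $D$ and $D_x$ vanish on $X$, relations (9) for the new problem imply (9) for the old one. Lemma 3 applies to the new problem. After shrinking $T$ we have:

$(*)$ *$x^0$ is the only admissible convexified trajectory in $T$ with $G\ge G^0$.*

**Smooth problems.** Put
$$\Phi_k=\operatorname{dist}\big((G-G^0-1/k,\ K,\ l(\xi)-a(t_1)),\ \mathbb R_+\times\mathcal K\times\{0\}\big).$$
Let $m_k$ be the infimum of $\Phi_k$ over trajectories with $\dot y\in V(x)$, $x\in T$, $a\ge0$. Compactness and $(*)$ give $0<m_k\le1/k$. Set $\delta=m_k/k$.

Take a $\delta$-net $(x_i,u_i)$, $i=1,\dots,n$, of $\mathcal G$, with $n\ge2$. Let $F_i,A_i,B_i$ be the values at its points. Fix a large number $M$, independent of $k$; two lower bounds for it appear below. With $\theta=\delta/\log n$, put
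$$\varphi_i=p\big(F_i+A_i(x-x_i)\big)-M|x-x_i|^2+\frac{|pB_i|^2}{4M},$$
$$H(x,p)=\theta\log\Big(\frac1n\sum_ie^{\varphi_i/\theta}\Big)+\delta|p|^2,\qquad L(x,v)=\max_p\,[pv-H(x,p)].$$
Both $H$ and $L$ are smooth, $H_{pp}\ge2\delta I$, and $H\ge\varphi_i-\delta+\delta|p|^2$ for each $i$. From now on $C$ denotes constants independent of $k$. Using the nearest point of the net, we obtain
$$H(x,p)\ge pv-C\delta,\qquad L(x,v)\le C\delta\qquad(x\in T,\ v\in V(x)).\tag{10}$$

Let $w_i=e^{\varphi_i/\theta}/\sum_je^{\varphi_j/\theta}$ and $s_i=(pB_i)^T/2M$. Since $\sum w_i\log(nw_i)\ge0$,
$$\sum w_i\varphi_i\ge H-\delta|p|^2.\tag{11}$$
Hence, for $v=H_p$,
$$v=\sum w_i\big(F_i+A_i(x-x_i)+B_is_i\big)+2\delta p^T,\qquad L\ge M\sum w_i(|x-x_i|^2+|s_i|^2)+\delta|p|^2.\tag{12}$$
It follows that
$$\Big|v-\sum w_iF_i\Big|\le C\sqrt L,\qquad M\operatorname{dist}(x,T)^2\le L .$$
Combining (12) with (8) and $2\delta|p|\le(C_0/M)\delta|p|^2+M\delta$ gives
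$$\operatorname{dist}(v,W(x))\le (C_0/M)L+M\delta\qquad(x\in T).\tag{13}$$

By Tonelli's theorem, the functional
$$J_k=\Phi_k+\int_{t_1}^{t_2}L(x,\dot y)\,dt$$
has a minimizer $y_k$ in $\{y\in W^{1,2}:a\ge0\}$. By (10), $J_k(y_k)\le m_k+C\delta\to0$.

The sequence $y_k$ is bounded in $W^{1,2}$. Let $y=(x,a)$ be a uniform limit of a subsequence. Then $x\in T$. By (12) and the Lipschitz property of $V$, $\operatorname{dist}(\dot y_k,V(x))\to0$ in $L^1$. So $\dot y\in V(x)$, and $y$ is admissible with $G\ge G^0$. By $(*)$, the whole sequence converges uniformly to $y^0=(x^0,l(x^0))$.

**Lemma 5.** *If $M$ is large enough, then $\Phi_k(y_k)>0$ for all large $k$.*

**Proof.** Suppose that $\Phi_k(y_k)=0$. By (13),
$$d:=\int\operatorname{dist}(\dot y_k,W(x_k))\,dt\le (C_0/M)m_k+C\delta .$$
Replace $\dot y_k$ by its nearest point in $W(x_k)$ and integrate from $y_k(t_1)$. The new curve is within $d$ of $y_k$. Its clock has speed in $[1/2,2]$, starts at $t_1$, and ends within $d$ of $t_2$.

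Reparametrize this curve by its clock, and truncate it or extend it constantly to $[t_1,t_2]$. The integral of the distance from its velocity to $V$ is then $O(d)$. Filippov's theorem [4, Ch. 2] gives a trajectory of the Lipschitz inclusion $\dot y\in V(x)$ within $O(d)$ of it. This trajectory lies in $T$ for large $k$. Adding a constant of size $O(d)$ to $a$ restores $a\ge0$.

Thus $m_k\le C_1d$, where $C_1$ depends on neither $k$ nor $M$. For $M\ge2C_0C_1$ we get $m_k\le C\delta=Cm_k/k$, which is impossible for large $k$. ∎

**Passage to the limit.** By Lemma 5, $\Phi_k$ is differentiable at $y_k$. Write the gradient of the distance function there as $-(\alpha_k,\beta_k,\nu_k)$. The vector $(\alpha_k,\beta_k,\nu_k)$ has length one, lies in the dual cone, and is orthogonal to the nearest point of the cone.

For fixed $k$, the derivatives $L_x,L_v$ grow at most linearly, so $J_k$ is differentiable at $y_k$. Its derivative vanishes on variations of $x$. On variations of $a$ it is a nonnegative functional, hence a measure $\mu_k\ge0$, and $d\mu_k\,a_k=0$. For $p_k=(q_k,\lambda_k)=L_v$ this gives
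$$\dot y_k=H_p,\qquad \dot q_k=-H_x=-p_k\sum w_iA_i+2M\sum w_i(x_k-x_i)^T,\tag{14}$$
together with $\lambda_k(t)=\mu_k((t,t_2])$, $\nu_k=\mu_k([t_1,t_2])$ and the end conditions of (9).

The last term of (14) tends to zero in $L^1$ by (12). Since $|\lambda_k|\le1$, Gronwall's inequality gives $|p_k|\le p_*$ for large $k$, with $p_*$ independent of $M$. Our second requirement on $M$ is
$$M\ge C_0p_*+1.$$
By (14), $\dot y_k$ and $\dot q_k$ are uniformly bounded.

The sums $\sum w_iu_i$ and $\sum w_i|u_i|^2$ are components of $\sum w_iF_i$. They therefore converge weakly to $u^0$ and $|u^0|^2$. Together with (12), this gives
$$\int\sum w_i\big(|u_i-u^0|^2+|x_i-x^0|^2\big)dt\to0 .$$
So $\sum w_iA_i\to A(x^0,u^0)$ and $\dot y_k\to F(x^0,u^0)$ in $L^1$.

Pass to a subsequence on which $(\alpha_k,\beta_k,\nu_k)$ converges, $q_k$ converges uniformly, and $\mu_k$ converges weakly. Then $\lambda_k\to\lambda$ almost everywhere. The signs, the complementarity conditions, the adjoint equation and the end conditions pass to the limit.

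The first column of $B_i$ is $F_i$, so (12) gives $pF(x^0,u^0)=0$. Consequently
$$H(x_k,p_k)=p_k\dot y_k-L\to0\quad\text{in }L^1.\tag{15}$$
Now (10) yields $pF(x^0,u)\le0$ for all $u\in U(x^0)$, almost everywhere. This is the maximum condition.

If $(\alpha,\beta^\circ,\nu)=0$, then $p$ is constant and only its clock component can be nonzero. The equality $pF=0$ then gives $p=0$, and hence $\beta=0$. This contradicts $|(\alpha,\beta,\nu)|=1$. Thus (9) holds.

**The estimate of the measure.** Let $t_*$ be regular. If no $l_j$ vanishes at $t_*$, then $\mu=0$ nearby. Otherwise let $l_j$ be the active constraint. Choose $r,c_1>0$ such that $|B^j|\ge c_1$ at all points of $\mathcal G$ with $|x-x^0(t_*)|\le2r$. Choose an open interval $O\ni t_*$ on whose closure, within $[t_1,t_2]$, the other constraints are strict and $|x^0(t)-x^0(t_*)|\le r/2$. Put $I=O\cap(t_1,t_2)$.

Take $k$ large and omit this index. The components of $\lambda$ other than $\lambda_j$ are constant on $I$. Let $Z=\{t\in I:a_j(t)=0\}$.

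*Lipschitz continuity for fixed $k$.* We have $\dot a_j=H_{\lambda_j}$ and $H_{\lambda_j\lambda_j}\ge2\delta$. Thus the equation $H_{\lambda_j}=0$, solved for $\lambda_j$ along $(x(t),q(t))$, has a unique root $\lambda^\circ(t)$, which is Lipschitz. At $t\in Z$ we have $\dot a_j(t-0)\le0\le\dot a_j(t+0)$, whence
$$\lambda_j(t-0)\le\lambda^\circ(t)\le\lambda_j(t+0).$$
But $\lambda_j$ is nonincreasing. It is therefore continuous, equal to $\lambda^\circ$ on $Z$, and locally constant off $Z$. So $\lambda_j$, $\dot y$ and $\dot q$ are Lipschitz on $I$, and $\dot a_j=0$ on $Z$.

*Concentration of the weights.* On $I$ we have $dH/dt=\dot a_j\dot\lambda_j=0$. By (15), $H\to0$ uniformly on $I$. Write
$$\varphi_i=p\big(F_i+A_i(x-x_i)+B_is_i\big)-M(|x-x_i|^2+|s_i|^2).$$
Then (8), (10) and the choice of $M$ give
$$\varphi_i\le2(|H|+C\delta)-|x-x_i|^2 .$$
By (11), $\sum w_i|x-x_i|^2\to0$ uniformly on $I$. Hence, for large $k$,
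$$\sum w_i|B_i^j|^2\ge c_1^2/2\quad\text{on }I.$$

*Application of Theorem 1.* Fix $[t',t'']\subset I$. Let $m$ be half the second differential of $H$ along $(x,p)$. Then $\ell$ is half the second differential of $L$. In the notation of Section I, $a$ is the variation of $a_j$, and $z$ consists of the variations of all the other coordinates of $y$. The matrices $A_i$ are extended by zero columns accordingly.

To verify A₁, take a variation vanishing at $t',t''$. If its component $a$ vanishes near $Z$, then small multiples of either sign are admissible in the problem for $J_k$. Therefore $Q_{t'}\ge0$ on it. A general $a$ vanishing on $Z$ is the $W^{1,2}$ limit of $(|a|-\epsilon)_+\operatorname{sign}a$, so A₁ follows.

To verify A₂, note that the second differential of the logarithmic sum is $\sum w_iD^2\varphi_i$ plus a nonnegative variance term. With $\bar A=\sum w_iA_i$,
$$m\ge\pi\bar Az-M|z|^2+\frac1{4M}\sum w_i|\pi B_i|^2 .$$
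The vector
$$\bar b=\frac{\sum w_iB_i(B_i^j)^T}{\sum w_i|B_i^j|^2}$$
is bounded uniformly in $k$, and its $a_j$-component is $1$. Moreover, $(\pi\bar b)^2\le C\sum w_i|\pi B_i|^2$. Let $\bar A^j$ be the $a_j$-row of $\bar A$, and write
$$\pi\bar Az=\pi(\bar A-\bar b\bar A^j)z+(\pi\bar b)(\bar A^jz).$$
The matrix $\bar A-\bar b\bar A^j$ has zero $a_j$-row. The last product is absorbed by Young's inequality. This proves A₂ with constants independent of $k$.

Finally, differentiating (14) gives A₃ for $y^*=\dot y$ and $\pi^*=\dot p$. Here $\rho^*=\dot\lambda_j$, while $z^*$ and $\kappa^*$ are bounded uniformly in $k$.

Theorem 1 yields $\int_I\dot\lambda_{k,j}^2\,dt\le C$. Letting $k\to\infty$, we obtain $\lambda_j\in W^{1,2}(I)$, which is the assertion about $\mu$. If all times are regular, cover $[t_1,t_2]$ by finitely many intervals $O$ and use (3). Theorem 2 is proved. ∎

## IV. Sharpness of the result

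**Theorem 3.** *There are problems* B *with $C^\infty$ data, satisfying* B₁, B₂, B₃(a) *and* B₃(b), *with the following properties.*

1. *Given a Borel function $\Theta\ge0$ with $\Theta(s)/s^2\to\infty$ as $s\to\infty$, there is a problem with one phase constraint and all times regular in which every system of multipliers with $\alpha=1$ has $\int\Theta(d\mu/dt)\,dt=\infty$.*
2. *There is a problem with two phase constraints in which no system of multipliers has a square summable density near a certain interior time. At every $u\in U(t)$, the gradients in* B₂ *and the $u$-gradients of those $\Gamma_j$ that vanish are jointly linearly independent.*

In both examples the ends are free, and an integral cost is minimized. It is put in the form of Problem B by adjoining a coordinate. With $\alpha=0$, relations (3)–(5) force $\mu=0$ and $\psi=0$, so B₃(b) holds in both. The inequalities proving optimality are preserved under convex combinations of controls, which gives B₃(a).

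**Proof of 1.** Put $\vartheta(s)=\inf_{s'\ge s}\Theta(s')/s'^2$, and choose $s_n\ge1$ with $\vartheta(e^{s_n}/2)\ge2^n$. The function
$$\Omega(s)=\sum_{n\ge1}2^{-n}(1+s/s_n)^{-1},\qquad s\ge0,$$
is convex and decreases from $1$ to $0$. Its inverse $\phi$ is convex and decreasing. Each term of the series contributes at least $1/2$ to $\int\vartheta(e^s/2)\,|d\Omega|$, so
$$\int_0^1\vartheta(e^{\phi(w)}/2)\,dw=\infty.\tag{16}$$

Put $\Lambda(w)=\int_0^we^{-\phi}$ on $[0,1]$ and $\Lambda=0$ for $w<0$. All derivatives of $\Omega$ are bounded, and $|\Omega'|\ge c(1+s)^{-2}$. The derivatives of $\phi$ are thus bounded by powers of $1+\phi$, and $\Lambda$ is smooth at zero. Extend it smoothly beyond $1$. On $[0,1]$ it is convex. Since $\Lambda''/\Lambda'=-\phi'$ decreases, we also have $\Lambda\Lambda''\le\Lambda'^2$.

Let $t_2=-t_1=(\Lambda\Lambda')(1/2)$. Define $w^0(t)$ by $(\Lambda\Lambda')(w^0)=t$ for $t>0$, and $w^0=0$ for $t\le0$. The function $\lambda=\Lambda(w^0)$ is nondecreasing. Consider
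$$\int_{t_1}^{t_2}\Big[\tfrac12(v+\Lambda(w))^2-tw\Big]dt-\lambda(t_2)x(t_2)\to\min,\qquad \dot x=v,\quad x\le0,\quad|v|\le1,\quad0\le w\le1 .$$
All times are regular. We have
$$\tfrac12(v+\Lambda(w))^2-tw-\lambda v\ge\lambda\Lambda(w)-tw-\lambda^2/2,$$
and the right side is minimal at $w^0$. Also
$$\int\lambda v\,dt-\lambda(t_2)x(t_2)=-\int x\,d\lambda\ge0.$$
Equality holds throughout for $x=v=0$, $w=w^0$, so this process is optimal.

For $\alpha=1$, stationarity in $v$ forces $\psi=\lambda$, and therefore $d\mu=d\lambda$ in the open interval. For $t>0$, the derivative $dt/dw^0$ lies between $\Lambda'^2$ and $2\Lambda'^2$. Hence
$$\dot\lambda\ge e^{\phi(w^0)}/2,\qquad\dot\lambda^2\,dt\ge dw^0/2 .$$
The divergence in (16) occurs at $w=0$, so $\int\Theta(\dot\lambda)\,dt=\infty$. ∎

In particular, the boundedness of multipliers asserted in [1] fails even under regularity.

**Proof of 2.** Take smooth functions $b_1,b_2$ with values in $[0,1]$ and compact support in $(1,2)$. Let $b_1$ rise monotonically to $1$, remain there on an interval, and then decrease monotonically. Let $b_2=1$ on the support of $b_1$. With $\sigma_i=c\,2^{-i^2}$, put
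$$\sigma(t)=\sigma_ib_1(2^it),\qquad z(t)=2\sigma_ib_2(2^it)\qquad(2^{-i}\le t\le2^{1-i},\ i\ge1),$$
and $\sigma=z=0$ elsewhere. These functions are smooth. Choose $c$ so small that $\sigma\le1/32$, $|\sigma'|\le1$, $|z'|\le1$, and the $i$-th plateau of $\sigma$ is longer than $2\sigma_i$.

On $[-1,1]$ impose the phase constraints $x_1\ge0$, $x_2\ge0$. The controls are $v,e\in[-1,1]$, $w\in[0,1]$ and $\theta\in\{1,2,3\}$. The last condition is the equality $(\theta-1)(\theta-2)(\theta-3)=0$, and all data are interpolated polynomially in $\theta$. Set $\dot x_2=e$ and

| $\theta$ | $\dot x_1$ | $\tilde w$ | $Y$ |
|---|---|---|---|
| 1 | $v$ | $1$ | $v^2+2x_1^2$ |
| 2 | $v$ | $0$ | $(v-z')^2+2(x_1-z)^2$ |
| 3 | $1$ | $w$ | $0$ |

Minimize the integral of
$$\mathcal L=\dot x_1P(t,x_1,\tilde w)+\sigma^3\tilde we+e^2+3x_2+Y,\qquad P(t,s,w)=w(s-\sigma)+\sigma^6w^2/2 .$$
The stated linear independence holds because $\Gamma_1=0$ implies $\theta\ne3$ and $v=0$, while $\Gamma_2=0$ implies $e=0$.

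For $s\ge0$, let $\bar w(t,s)$ minimize $P$ over $[0,1]$, and let $\bar P$ be the minimum. Thus $\bar w$ is $(\sigma-s)/\sigma^6$ truncated to $[0,1]$, and we take $\bar w=0$ when $\sigma=0$.

The reference process has $x_2=e=0$. For $t\le0$ it has $\theta=1$ and $x_1=v=0$. In the $i$-th block it has three stages:

- $\theta=1$ and $x_1=v=0$ until the plateau begins;
- $\theta=3$ and $w=\bar w(t,x_1)$ until $x_1=2\sigma_i$;
- $\theta=2$, $x_1=z$ and $v=z'$ until the block ends.

To prove its optimality, consider on the quadrant the continuously differentiable function
$$S=\int_0^{x_1}\bar P\,ds+\sigma^3\int_{x_1}^{x_1+x_2}\bar w\,ds .$$
It vanishes at $t=\pm1$. Below, $\bar w$ and $\bar P$ outside integrals are evaluated at $s=x_1$. Put $D=\bar w-\bar w(t,x_1+x_2)$. Then $0\le D\le1$, $\sigma^6D\le x_2$, and
$$S_{x_1}=\bar P-\sigma^3D,\qquad S_{x_2}=\sigma^3(\bar w-D).$$
The $t$-derivative of the first term of $S$ is $-\sigma'\int_0^{x_1}(\bar w-3\sigma^5\bar w^2)\,ds$. It is at most
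$$n(t)=(-\sigma')_+\int_0^\sigma(\bar w-3\sigma^5\bar w^2)\,ds .$$
Since $0\le\partial_\sigma\bar w\le-\partial_s\bar w$ for $\sigma>0$, the $t$-derivative of the second term is at most $x_2+\sigma^3D$ in modulus.

Let $\Delta=\mathcal L-S_t-S_x\dot x+n$ and $E=P(t,x_1,\tilde w)-\bar P$. Completing the square in $e$ gives
$$\Delta\ge\dot x_1E-\tfrac12\sigma^6(\tilde w-\bar w)^2+\sigma^3D(\dot x_1-1)+\tfrac32x_2+Y .$$
The right side is nonnegative in each mode.

*Case $\theta=3$.* Strong convexity of $P$ gives $E\ge\sigma^6(w-\bar w)^2/2$, which suffices.

*Case $\theta=1$.* Here $0\le E\le x_1$, so $vE\ge-v^2-x_1^2/4$. If $\sigma>0$ and $\bar w\ne1$, then $x_1>\sigma/2$. Hence $\sigma^6(1-\bar w)^2\le x_1^2$. If $D>0$, then $x_1+x_2>\sigma/2$. Hence $2\sigma^3D\le x_1^2+x_2$. These losses are covered by $Y+\frac32x_2$.

*Case $\theta=2$.* If $x_1\ge\sigma$, then $E=\bar w=D=0$. Otherwise $z'=0$, $z-x_1\ge\sigma$ and $0\le E\le\sigma$. The losses are then at most
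$$v^2+\sigma^2/4+\sigma^6/2+2\sigma^3\le v^2+2\sigma^2\le Y.$$

Thus $\Delta\ge0$. Substitution shows that $\Delta=0$ along the reference process. The cost is therefore at least $-\int n\,dt$, and this value is attained by that process.

For any system of multipliers, normalized by $\alpha=1$, stationarity in $e$ gives $\psi_2=\sigma^3\tilde w$. Relation (3) gives $d\mu_2=3\,dt-d\psi_2$. In the $i$-th block, $\tilde w$ falls linearly from $1$ to $0$ during a time $\sigma_i^6$. There the density of $\mu_2$ equals $3+\sigma_i^{-3}$, and the integral of its square exceeds $1$. The blocks accumulate at $t=0$, so this density is not square summable near $0$. ∎
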